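# A sharp threshold for randomly repartitioned gradient projection with linear coupling constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Linear coupling constraints obstruct the parallel execution of gradient projection. If each of $N$ processes updates its own block while keeping its contribution to the $m$ constraints fixed, the iterates stay feasible, but they may stop at a point where every process has a different multiplier. We ask what this scheme achieves when, at every iteration, the $n$ components of the variable are assigned to the processes independently and uniformly at random. We consider a smooth objective over a product of compact convex sets, with a feasible starting point. We compare the expected decrease with the decrease guaranteed for a centralized step in which the worst $s$ components are frozen.

The worst-case ratio has a sharp threshold at $s=m(N-1)$. Let $0<\eta\le1$. For $s\ge(1+\eta)m(N-1)$ the ratio is at least $\eta^3/576$, whatever the dimension and the constraint matrix, and it tends to one as $s/(mN)$ grows. For $s\le(1-\eta)m(N-1)$ it is at most $e^{-\eta^2m/8}$.

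For convex problems in which freezing $s$ components costs at most $\kappa s$, the expected error after $k$ iterations is at most $2\kappa mN+O(1/k)$. If the objective is also separable and the blocks are minimized exactly, an expected error $O(\kappa mN)$ is reached in $O(\log\log n)$ iterations. For large $m$, an error of this order can persist for a number of iterations exponential in $m$.

**Keywords** Nonlinear optimization · Parallel algorithms · Coupling constraints · Random sampling

## 1 Introduction

Gradient projection is easy to run in parallel when the feasible set is a Cartesian product. A few linear constraints involving all the variables destroy this structure, as happens in resource allocation and in the training of support vector machines. The usual remedy is to introduce multipliers and to give up feasibility of the iterates.

Colombo and Sagratella [3] follow this route with a one-step augmented Lagrangian method. In their Appendix A they discard a simpler scheme, in which every process projects onto its own slice of the feasible set. The slices never move, so a fixed point is only a generalized Nash equilibrium.

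The slices do move if the variables are repartitioned among the processes. This raises a question which, to our knowledge, has not been considered: *on how many variables does the discarded scheme still fail, if a new random partition is drawn at every iteration?*

The available theory is pessimistic. Tseng and Yun [14] show that working sets of $m+1$ variables suffice when they are selected by means of the gradient. For random working sets of $m+1$ components, Necoara and Patrascu [9] obtain a convergence bound with a factor $n^{m+1}$. Exponential dependence on $m$ is avoided in [12] under structural assumptions on the constraint blocks, and in [8,10] for problems without local constraints. Random repartitioning has been analyzed for unconstrained problems in [7], and a single random split of the variables and resources is the basis of the POP method [11].

We show that the exponential dependence is unavoidable for this scheme, but that it concerns only about $m(N-1)$ components. On the others, the scheme makes a constant fraction of the progress of centralized gradient projection. No constraint qualification is needed, and the constant does not involve $n$, the matrix or the local sets. The number $m(N-1)$ is exactly the number of equations that the scheme adds to the problem when it replaces $m$ constraints by $mN$.

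The proof uses the description of a random convex program by its bases, which comes from Clarkson and Shor [2], Gärtner and Welzl [4], and Campi and Garatti [1]. Related estimates for random convex hulls appear in [5]. These results count violated constraints, while a convergence rate requires the amount of decrease. Our main tool is a sampling inequality for *sums* of nonnegative convex functions, obtained by comparing two laws of random thresholds.

Section 2 introduces the optimality measure, and Section 3 contains the algorithm and Theorem 1. The sampling inequalities are established in Section 4 and used in Section 5 to prove the theorem. Section 6 treats objective values of convex problems, and Section 7 lists open questions. Appendix A shows that the error term of Section 6 has the right order.

## 2 Motivation

We consider the problem

$$
\text{minimize } f(x)\quad\text{s.t.}\quad \sum_{i=1}^nA_ix_i=b,\qquad x\in X\triangleq\prod_{i=1}^nX_i. \tag{1}
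$$

Each *component* $x_i$ ranges over a compact convex set $X_i\subseteq\mathbb R^{n_i}$, and $b\in\mathbb R^m$ with $m\ge1$. The gradient of $f$ is Lipschitz continuous on $X$ with constant $L>0$. Convexity of $f$ is not required until Section 6. The feasible set $S$ is assumed nonempty, and $f^\star$ is the optimal value.

For $x\in S$ and a *block* $B\subseteq[n]\triangleq\{1,\dots,n\}$, define the slice

$$
S_B(x)\triangleq\Big\{y_B\in\prod_{i\in B}X_i:\ A_By_B=A_Bx_B\Big\}.
$$

The scheme in [3, Appendix A] fixes a partition $B_1,\dots,B_N$ of $[n]$, with $N\ge2$, and lets process $\nu$ take a gradient projection step on $S_{B_\nu}(x)$. With a fixed partition it can fail on most of the components.

*Example 1* Take blocks of equal size, $X_i=[-N,N]$, the single constraint $\sum_ix_i=0$, and $f(x)=\frac12\sum_\nu\sum_{i\in B_\nu}(x_i-\nu)^2$. The origin is a fixed point, at which block $\nu$ has multiplier $\nu$. Every multiplier therefore violates the optimality conditions on at least $n-n/N$ components. □

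To measure such failures, fix $x\in S$ and put

$$
g_i(y_i)\triangleq\nabla_if(x)^T(x_i-y_i)-\frac L2\|x_i-y_i\|^2,\qquad V(B)\triangleq\max_{y_B\in S_B(x)}\sum_{i\in B}g_i(y_i),
$$

with $V(\emptyset)=0$. The maximum is attained by the gradient projection step on $S_B(x)$ with stepsize $1/L$, and $V(B)$ is the decrease that the descent lemma guarantees for this step. For an integer $s\ge0$, define

$$
R_s(x)\triangleq\min_{F\subseteq[n],\ |F|\le s}V([n]\setminus F).
$$

Thus $R_0(x)$ is the guaranteed decrease of a centralized step. The quantity $R_s(x)$ is what remains of it when an adversary freezes $s$ components.

These quantities have a dual description. The functions

$$
\psi_i(\mu)\triangleq\max_{y_i\in X_i}\big\{g_i(y_i)+\mu^TA_i(x_i-y_i)\big\},\qquad\mu\in\mathbb R^m,
$$

are finite, convex and nonnegative. Since $X$ is compact, the minimax theorem [13] gives

$$
V(B)=\inf_{\mu}\sum_{i\in B}\psi_i(\mu),\qquad R_s(x)=\inf_\mu\ \min_{|F|\le s}\ \sum_{i\notin F}\psi_i(\mu). \tag{2}
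$$

By strong concavity of $g_i$,

$$
\psi_i(\mu)\ge\frac L2\Big\|x_i-\mathscr P_{X_i}\big[x_i-\tfrac1L(\nabla_if(x)+A_i^T\mu)\big]\Big\|^2,
$$

where $\mathscr P$ denotes the Euclidean projection. Hence a small value of $R_s(x)$ means that *one* multiplier nearly satisfies the KKT conditions on all but $s$ components.

## 3 Gradient projection with random repartitioning

**Algorithm 1: Repartitioned gradient projection**

> **Data:** $x^0\in S$.
>
> For $k=0,1,\dots$:
>
> 1. Assign each $i\in[n]$, independently and uniformly at random, to one of the blocks $B_1,\dots,B_N$.
> 2. For each nonempty block $B=B_\nu$, in parallel, set $x_B^{k+1}=\mathscr P_{S_B(x^k)}\big[x_B^k-\frac1L\nabla_Bf(x^k)\big]$.

All the iterates are feasible, and the processes exchange neither multipliers nor constraint residuals. The descent lemma gives

$$
f(x^k)-f(x^{k+1})\ge\sum_{\nu=1}^NV(B_\nu), \tag{3}
$$

where $V$ is evaluated at $x^k$.

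We define the *efficiency* $c(m,N,s)$ as the largest constant $c$ such that

$$
\mathbb E\big[f(x^0)-f(x^1)\big]\ge c\,R_s(x^0)
$$

for every instance of Problem (1) with $m$ constraints and every $x^0\in S$. We also write

$$
\beta(r)\triangleq\Pr\big[\mathrm{Bin}(r,1/N)\ge m\big].
$$

**Theorem 1** *Let $m\ge1$, $N\ge2$ and $s\ge0$ be integers, and let $0<\eta\le1$.*

1. *If $s\ge(1+\eta)m(N-1)$, then $c(m,N,s)\ge\eta^3/576$. If $s>mN$, then also*
$$
c(m,N,s)\ge1-q+q\ln q,\qquad q\triangleq mN/s.
$$
2. *We always have $c(m,N,s)\le\beta(s+m)$. In particular, if $s\le(1-\eta)m(N-1)$, then $c(m,N,s)\le e^{-\eta^2m/8}$. These bounds already hold for convex quadratic problems with scalar components.*
3. *We have $c(m,N,0)=N^{-m}$ and, for $s\le2mN$,*
$$
\frac17\Big(\frac s{2mN}\Big)^m\le c(m,N,s)\le\Big(\frac{e(s+m)}{mN}\Big)^m.
$$

The proof is given in Section 5. Summing the expected decreases over the iterations yields a convergence rate.

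**Corollary 1** *For every $s\ge0$ and $k\ge1$, Algorithm 1 satisfies*

$$
\frac1k\sum_{j=0}^{k-1}\mathbb E\,R_s(x^j)\le\frac{f(x^0)-f^\star}{c(m,N,s)\,k}.
$$

*For $s=2mN$, the right-hand side is at most $7(f(x^0)-f^\star)/k$.*

The centralized method satisfies the same inequality with $s=0$ and $c=1$. The next example explains why some components must be excluded.

*Example 2* Take $\ell$ *loads* $y_i\in[0,1]$ and $r\ge m$ *relays* $z_j\in[-1,1]$. Choose $w_0,\dots,w_r\in\mathbb R^m$ so that any $m$ of them are linearly independent. For $\epsilon>0$, consider

$$
\text{minimize }\ \frac12\sum_{i=1}^\ell(1-y_i)^2\quad\text{s.t.}\quad\sum_{j=1}^rz_jw_j=\epsilon\Big(\sum_{i=1}^\ell y_i\Big)w_0,
$$

with $L=1$ and $x^0=0$.

If a block has fewer than $m$ relays, linear independence shows that a move within its slice changes neither its relays nor the sum of its loads. A given load shares its block with at least $m$ relays with probability $\beta(r)$. Thus the expected total load grows by at most $\ell\beta(r)$ per iteration. In the first iteration, only loads in blocks with at least $m$ relays can move. Since $f(x)\ge\ell/2-\sum_iy_i$, we obtain

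$$
\mathbb E\big[f(x^0)-f(x^1)\big]\le\frac\ell2\,\beta(r),\qquad \mathbb Ef(x^k)\ge\ell\Big(\frac12-k\beta(r)\Big). \tag{4}
$$

Moreover, $x^0=x^1=\dots=x^k$ with probability at least $1-kN\beta(r)$. □

## 4 Technical results

Throughout this section $x\in S$ is fixed and $R_s=R_s(x)$. We use only that each $g_i$ is continuous and concave on $X_i$, with $g_i(x_i)=0$. These properties imply (2). They are preserved when all the $g_i$ are multiplied by the same positive number, so a positive $R_s$ can be normalized at will.

For $p\in(0,1]$, let $\mathcal B_p$ be a random subset of $[n]$ that contains each index independently with probability $p$.

The first result uses the decomposition into elementary directions employed in [9,14].

**Proposition 1** *If $0<p\le p'\le1$, then $\mathbb EV(\mathcal B_p)\ge(p/p')^{m+1}\,\mathbb EV(\mathcal B_{p'})$.*

**Proof** Condition on $B'=\mathcal B_{p'}$, and obtain $\mathcal B_p$ by keeping each element of $B'$ with probability $p/p'$. Let $y_{B'}$ attain $V(B')$, and put $\gamma_i=g_i(y_i)$. The cone

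$$
\Big\{\xi\in\mathbb R_+^{B'}:\ \sum_i\xi_iA_i(y_i-x_i)=0\Big\}
$$

contains the vector $\mathbf 1$ of all ones, and its extreme rays have at most $m+1$ nonzero entries. Write $\mathbf 1=\sum_h\xi^h$ as a finite sum of vectors on such rays.

Let $\xi$ be the sum of those $\xi^h$ that are supported in $\mathcal B_p$ and satisfy $\gamma^T\xi^h>0$. Then $0\le\xi\le\mathbf 1$, and the points $x_i+\xi_i(y_i-x_i)$, $i\in\mathcal B_p$, form an element of $S_{\mathcal B_p}(x)$. Concavity gives $V(\mathcal B_p)\ge\gamma^T\xi$. Consequently,

$$
\mathbb E[V(\mathcal B_p)\mid B']\ge(p/p')^{m+1}\sum_h\max\{\gamma^T\xi^h,0\}\ge(p/p')^{m+1}V(B').\qquad\square
$$

By a *threshold law* we mean a probability law $Q$ on $(0,\infty]$ whose restriction to $(0,\infty)$ has a density $\varphi_Q$, taken positive on $[0,\infty)$. The remaining mass is at $\infty$. We write $\overline Q(u)\triangleq Q([u,\infty])$. One such law, denoted by $P$, is given by

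$$
\varphi_P(u)=pe^{-u},\qquad\overline P(u)=1-p(1-e^{-u}).
$$

The following inequality is the core of the analysis.

**Proposition 2** *For every threshold law $Q$,*

$$
\mathbb EV(\mathcal B_p)\ge\inf_{\mu\in\mathbb R^m,\ |J|\le m}\bigg\{\sum_{j\in J}\ln\frac{\varphi_Q(\psi_j(\mu))}{\varphi_P(\psi_j(\mu))}+\sum_{i\notin J}\ln\frac{\overline Q(\psi_i(\mu))}{\overline P(\psi_i(\mu))}\bigg\}. \tag{5}
$$

**Proof** For $t\in(0,\infty]^n$ and $J\subseteq[n]$, consider the closed convex sets

$$
C_J\triangleq\{\mu:\psi_j(\mu)\le t_j\ \ \forall j\in J\},\qquad C\triangleq C_{[n]}.
$$

When $C_J\ne\emptyset$, let $\mu_J$ be its point of minimum norm, so that $\mu_\emptyset=0$. This point depends only on $t_J$. The dependence is measurable, because $\mu_J$ is a limit of minimizers of quadratic penalty problems. Call $J$ a *basis* if $C_J\neq\emptyset$ and $\mu_{J'}\ne\mu_J$ for every proper subset $J'$ of $J$.

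*Step 1: a basis $J$ has at most $m$ elements, and $\psi_j(\mu_J)=t_j$ for all $j\in J$.*

Suppose $J\neq\emptyset$. The sets $\{\psi_j\le t_j\}$, $j\in J$, and the open ball $\{\|\mu\|<\|\mu_J\|\}$ have empty intersection. By Helly's theorem, so do at most $m+1$ of them. The ball must be one of these, because $C_J\ne\emptyset$. Hence $\mu_{J'}=\mu_J$ for some $J'\subseteq J$ with $|J'|\le m$, which forces $J'=J$.

If $\psi_j(\mu_J)<t_j$ for some $j\in J$, then $\mu_J$ minimizes the norm on $C_{J\setminus\{j\}}$ locally, and hence globally. This contradicts the definition of a basis.

*Step 2: a formula for the probability that $C\ne\emptyset$.*

Let $t_1,\dots,t_n$ be independent with law $Q$. Let $\mathcal E_J$ be the event that $J$ is a basis and $\mu_J\in C$. On this event, $\mu_J=\mu_{[n]}$. Conversely, if $C\neq\emptyset$, any minimal $J$ with $\mu_J=\mu_{[n]}$ is a basis. So the union of the events $\mathcal E_J$ is $\{C\ne\emptyset\}$.

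These events are almost surely disjoint. Indeed, suppose that $\mathcal E_J$ and $\mathcal E_{J'}$ both occur and that $j\in J'\setminus J$. Step 1 gives $t_j=\psi_j(\mu_J)$. The right-hand side is finite and depends only on $t_J$, so this has probability zero.

Let $\Omega_J\subseteq(0,\infty)^J$ be the set of thresholds for which $J$ is a basis. Using Step 1 again,

$$
\Pr\nolimits_Q[C\ne\emptyset]=\sum_{|J|\le m}\int_{\Omega_J}\prod_{j\in J}\varphi_Q(\psi_j(\mu_J))\prod_{i\notin J}\overline Q(\psi_i(\mu_J))\,dt_J. \tag{6}
$$

The term $J=\emptyset$ is simply the second product evaluated at $\mu=0$.

*Step 3: comparison of the two laws.*

Neither $\Omega_J$ nor $\mu_J$ depends on the law. Let $I$ be the infimum in (5). Comparing the integrands in (6) for $P$ and for $Q$ gives

$$
\Pr\nolimits_P[C\ne\emptyset]\le e^{-I}\Pr\nolimits_Q[C\ne\emptyset]\le e^{-I}.
$$

Thresholds with law $P$ can be generated by taking $t_i=\infty$ outside $\mathcal B_p$, and independent standard exponential variables on $\mathcal B_p$. For each $\mu$,

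$$
\Pr[\mu\in C\mid\mathcal B_p]=\exp\Big(-\sum_{i\in\mathcal B_p}\psi_i(\mu)\Big).
$$

Taking the supremum over $\mu$ and using (2), we find $\Pr[C\ne\emptyset\mid\mathcal B_p]\ge e^{-V(\mathcal B_p)}$. By Jensen's inequality,

$$
e^{-\mathbb EV(\mathcal B_p)}\le\mathbb E\,e^{-V(\mathcal B_p)}\le e^{-I}.\qquad\square
$$

We apply (5) with two choices of $Q$. The first is effective when $s$ is large.

**Proposition 3** *If $q\triangleq m/(ps)<1$, then $\mathbb EV(\mathcal B_p)\ge p\,(1-q+q\ln q)\,R_s$.*

**Proof** We may assume $R_s>0$, so that $n>s$, and normalize $R_s=s$. Choose $\overline Q=\overline P^{\,q}$, whose density is $\varphi_Q=q\overline P^{\,q-1}\varphi_P$. With $H\triangleq-\ln\overline P$, inequality (5) gives

$$
\mathbb EV(\mathcal B_p)\ge m\ln q+(1-q)\inf_\mu\sum_{i=1}^nH(\psi_i(\mu)).
$$

Observe that $H(u)\ge p(1-e^{-u})\ge pu/(1+u)$.

Fix $\mu$, order the values $\psi_i(\mu)$ as $u_1\ge\dots\ge u_n$, and put $\theta=u_{s+1}$. By (2), $\sum_{i>s}u_i\ge s$. Therefore

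$$
\sum_{i=1}^n\frac{u_i}{1+u_i}\ge\frac{s\theta}{1+\theta}+\frac{\sum_{i>s}u_i}{1+\theta}\ge s.
$$

It follows that $\mathbb EV(\mathcal B_p)\ge m\ln q+(1-q)ps=ps\,(1-q+q\ln q)$. □

For $p=1/N$, Proposition 3 requires $s>mN$. The second choice of $Q$ reaches the exact threshold.

**Proposition 4** *If $N\ge2$, $0<\eta\le1$ and $s\ge(1+\eta)m(N-1)$, then*

$$
N\,\mathbb EV(\mathcal B_{1/N})\ge\frac{\eta^3}{576}\,R_s.
$$

**Proof** Set

$$
p=\frac1N,\qquad\delta=\frac\eta8,\qquad q=1-\delta,\qquad K=\frac2\delta,\qquad\lambda=\frac\delta{N+(N-q)K}.
$$

We may normalize $R_s=K(s+m)$. Choose $\varphi_Q=q\varphi_P$ on $[0,K]$ and $\varphi_Q=\varphi_P$ on $(K,\infty)$.

We first bound the two kinds of terms in (5). For $u\ge0$, write $v=\min\{u,K\}$ and $\pi=p(1-e^{-v})$. Then $\overline Q(u)-\overline P(u)=\delta\pi$ and $\overline P(u)\le1-\pi$. Using $\ln z\ge1-1/z$ and $1-e^{-v}\ge v/(1+v)$, we obtain

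$$
\ln\frac{\overline Q(u)}{\overline P(u)}\ge\ln\frac{1-q\pi}{1-\pi}\ge\frac{\delta\pi}{1-q\pi}\ge\frac{\delta v}{N+(N-q)v}\ge\lambda v.
$$

The term $\ln(\varphi_Q(u)/\varphi_P(u))$ equals $\ln q$ for $u\le K$. For $u>K$ it equals $0$, which is at least $\ln q+\lambda K$ because $\lambda K\le\delta\le-\ln q$.

Hence, for given $\mu$ and $J$, the expression in braces in (5) is at least

$$
m\ln q+\lambda\sum_{i\notin J'}\min\{\psi_i(\mu),K\},\qquad J'\triangleq\{j\in J:\psi_j(\mu)\le K\}.
$$

The last sum is at least $Ks$. This is clear if more than $s$ of the values $\psi_i(\mu)$ exceed $K$. Otherwise, by (2), the values not exceeding $K$ add up to at least $R_s=K(s+m)$, and the removal of $J'$ costs at most $Km$. Since $\ln q\ge-\delta/q$, we conclude that

$$
\mathbb EV(\mathcal B_p)\ge\delta\Big(\frac s{N/K+N-q}-\frac mq\Big).
$$

Put $M=N-1\geq1$. Then $N/K+N-q\le M(1+2\delta)$ and $m\le s/((1+\eta)M)$, so

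$$
\mathbb EV(\mathcal B_p)\ge\frac{\delta s}M\cdot\frac{(1+\eta)(1-\delta)-(1+2\delta)}{(1+2\delta)(1-\delta)(1+\eta)}\ge\frac{\delta s}M\cdot\frac{\eta/2}{9/4}=\frac{\eta^2s}{36M}.
$$

Finally, $R_s=16(s+m)/\eta\le16sN/(\eta M)$, which gives the claim. □

## 5 Proof of Theorem 1

**Proof** Every block of Algorithm 1 has the law of $\mathcal B_{1/N}$. By (3),

$$
\mathbb E\big[f(x^0)-f(x^1)\big]\ge N\,\mathbb EV(\mathcal B_{1/N}). \tag{7}
$$

The first assertion now follows from Propositions 3 and 4.

For the second assertion, take Example 2 with $r=s+m$ and $\ell>s$. After any $s$ components are frozen, at least $m$ relays and $\ell-s$ loads remain free. Raise the free loads to $1$, and restore the constraint by means of $m$ free relays. For fixed $\ell$, this requires relay values of order $\epsilon$. Hence

$$
R_s(x^0)\ge\frac{\ell-s}2-O(\epsilon^2).
$$

Comparing with (4), and letting first $\epsilon\downarrow0$ and then $\ell\to\infty$, we get $c(m,N,s)\le\beta(s+m)$.

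A binomial variable $Z$ with mean at most $(1-\tau)m$, where $0<\tau<1$, satisfies

$$
\Pr[Z\ge m]\le(1-\tau)^m\,\mathbb E(1-\tau)^{-Z}\le\big((1-\tau)e^\tau\big)^m\le e^{-\tau^2m/2}. \tag{8}
$$

If $s\le(1-\eta)m(N-1)$, then $(s+m)/N\le(1-\eta/2)m$. So (8) applies with $\tau=\eta/2$, and the second assertion is proved.

For the third assertion, the upper bounds follow from

$$
\beta(s+m)\le\binom{s+m}mN^{-m}\le\Big(\frac{e(s+m)}{mN}\Big)^m.
$$

Proposition 1 with $p'=1$, together with (7) and $R_s\le R_0$, gives $c(m,N,s)\ge N^{-m}$ for all $s$. This proves the equality at $s=0$ and the lower bound for $s\le2m$.

If $2m<s\le2mN$, take $p'=2m/s$. Proposition 3 with $q=1/2$ gives $\mathbb EV(\mathcal B_{p'})\ge p'R_s/7$. Proposition 1 then yields

$$
N\,\mathbb EV(\mathcal B_{1/N})\ge\frac17\Big(\frac1{Np'}\Big)^mR_s=\frac17\Big(\frac s{2mN}\Big)^mR_s.\qquad\square
$$

We add two remarks.

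(i) The propositions concern a single random block. They therefore also apply to the sequential method that updates one copy of $\mathcal B_{1/N}$ per iteration, with all lower bounds on the efficiency divided by $N$.

(ii) No rule that chooses blocks of size at most $\lceil n/N\rceil$ without looking at the problem can avoid the second assertion. To see this, label the components of Example 2 uniformly at random. The number of relays in the block of a given load is dominated by a hypergeometric variable, whose law tends to $\mathrm{Bin}(r,1/N)$ as $\ell\to\infty$. So, for some labeling, the expected decrease in the first iteration is at most $(\beta(r)+o(1))\ell/2$.

## 6 Objective values for convex problems

In this section $f$ is convex. We measure the influence of $s$ components on the optimal value by

$$
\omega_s\triangleq\sup_{x\in S,\ |F|\le s}\ \min\{f(y):y\in S,\ y_F=x_F\}-f^\star.
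$$

Note that $\omega_0=0$ and $\omega_n=\max_Sf-f^\star$. We are mainly interested in problems for which, with some $\kappa>0$,

$$
\omega_s\le\kappa s\qquad\text{for all }s. \tag{9}
$$

When $f(x)=\sum_if_i(x_i)$, we also consider the *exact version* of Algorithm 1, in which each process minimizes $\sum_{i\in B}f_i$ over $S_B(x^k)$.

**Theorem 2** *Let $f$ be convex, and put $\Lambda\triangleq\max\{L\operatorname{diam}(S)^2,\ f(x^0)-f^\star\}$.*

1. *For all $s\ge0$ and $k\ge1$, Algorithm 1 satisfies*
$$
\mathbb Ef(x^k)-f^\star\le\omega_s+\frac{2\Lambda}{c(m,N,s)\,k}.
$$
*In particular, under (9) the expected error is at most $2\kappa mN+14\Lambda/k$.*
2. *If $f$ is separable, $n\ge2$ and (9) holds, then the exact version satisfies*
$$
\mathbb Ef(x^k)-f^\star\le128\,\kappa mN\qquad\text{for all }k\ge\log_{3/2}\log_2n.
$$

**Proof** For the first assertion, we may assume $\Lambda>0$. Let $x\in S$ satisfy $f(x)\le f(x^0)$, and suppose that $\Delta\triangleq f(x)-f^\star-\omega_s>0$. For every $F$ with $|F|\le s$, there is $y\in S$ with $y_F=x_F$ and $f(y)\le f(x)-\Delta$. Take the point $x+\tau(y-x)$, with $\tau=\Delta/\Lambda\le1$. By convexity,

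$$
V([n]\setminus F)\ge\tau\Delta-\frac{\tau^2\Lambda}2=\frac{\Delta^2}{2\Lambda}.
$$

Thus $R_s(x)\ge\max\{\Delta,0\}^2/(2\Lambda)$, whatever the sign of $\Delta$.

Put $\Delta_k=\mathbb Ef(x^k)-f^\star-\omega_s$ and $c=c(m,N,s)$. Jensen's inequality gives

$$
\Delta_{k+1}\le\Delta_k-\frac c{2\Lambda}\max\{\Delta_k,0\}^2.
$$

If $\Delta_k>0$, then $1/\Delta_{j+1}\ge1/\Delta_j+c/(2\Lambda)$ for all $j<k$, and the bound follows. The special case is $s=2mN$, for which $c\ge1/7$.

For the second assertion, apply Section 4 with $g_i(y_i)=f_i(x_i)-f_i(y_i)$. For this choice, (3) holds with equality and $R_s(x)\ge f(x)-f^\star-\kappa s$. Define

$$
u_k\triangleq\frac{\mathbb Ef(x^k)-f^\star}{\kappa mN}.
$$

This sequence is nonincreasing, and $u_0\le n$ by (9). For an integer $j\ge2$, Proposition 3 with $p=1/N$ and $s=jmN$ gives

$$
u_{k+1}\le\frac{1+\ln j}j\,u_k+j\le\frac{2u_k}{\sqrt j}+j.
$$

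If $u_k>1$, the choice $j=\lceil u_k^{2/3}\rceil$ yields $u_{k+1}\le4u_k^{2/3}$. By induction, $u_k\le64\,n^{(2/3)^k}$ for all $k$. This is at most $128$ in the stated range. □

Taking $s=0$ in the first assertion shows that the expected error does tend to zero, with the bound $2\Lambda N^m/k$.

For $f(x)=\frac12\|x-z\|^2$ and $L=1$, the two versions of the algorithm coincide. Under (9), the projection problem on $S$ is therefore solved to expected accuracy $O(\kappa mN)$ in objective value by $O(\log\log n)$ rounds of independent local projections.

Condition (9) holds when single components have bounded influence and $b$ lies well inside $AX$.

**Proposition 5** *Let $U$ be the unit ball of a norm on $\mathbb R^m$. Suppose that changing one component of a point of $X$ changes $f$ by at most $G$, and changes $Ax$ by at most $a$ in this norm. If $b+n\sigma U\subseteq AX$ for some $\sigma>0$, then $\omega_s\le G(1+a/\sigma)s$ for all $s$.*

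**Proof** Let $s\ge1$ and $\tau=sa/(n\sigma)$. If $\tau\ge1$, then $\omega_s\le nG\le sGa/\sigma$. Assume $\tau<1$, and fix $x\in S$ and $F$ with $|F|\le s$.

The compact convex set $Z=\{Az-b:z\in X,\ z_F=x_F\}$ satisfies $n\sigma U\subseteq Z+saU$. Comparing support functions, we get $(1-\tau)n\sigma U\subseteq Z$.

Let $y$ be an optimal solution whose components in $F$ have been replaced by $x_F$. Then $f(y)\le f^\star+sG$ and $Ay-b\in saU$. Hence there is $z\in X$ with $z_F=x_F$ and

$$
Az-b=-\frac{1-\tau}\tau(Ay-b).
$$

The point $(1-\tau)y+\tau z$ is feasible and agrees with $x$ on $F$. Its objective value is at most $f^\star+sG+\tau nG=f^\star+G(1+a/\sigma)s$. □

For families of problems in which $G$ and $a/\sigma$ stay bounded, the term $\kappa mN$ is thus independent of $n$, although the initial error may be of order $n$.

## 7 Conclusions and directions for future research

Random repartitioning turns the scheme discarded in [3] into a convergent feasible method. Its progress is comparable with that of centralized gradient projection as long as the available decrease survives the freezing of $(1+\eta)m(N-1)$ components. If it survives only $(1-\eta)m(N-1)$, the progress can be exponentially small in $m$.

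The method needs a feasible starting point, and every process must be able to read the data of its current block. It is therefore suited to shared memory or replicated data, and it does not retain the data privacy of the method in [3].

Two questions are left open. The first is the behavior of $c(m,N,s)$ in the critical window around $s=m(N-1)$. The second is whether the logarithm in the bound $1-c\le q(1+\ln(1/q))$ is necessary.

## A The error term of order $\kappa mN$ cannot be reduced in polynomial time

We use the following consequence of Kashin's theorem [6]. There is an absolute constant $\Gamma$ such that, whenever $1\le m\le2r/3$, the space $\mathbb R^r$ has an $m$-dimensional subspace on which $\sqrt r\,\|v\|_2\le\Gamma\|v\|_1$.

**Proposition 6** *There are absolute constants $c_0>0$ and $m_0$ with the following property. For all $m\ge m_0$ and $N\ge2$, there are a separable convex quadratic problem satisfying (9) and a feasible starting point such that both versions of Algorithm 1 satisfy*

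$$
\mathbb Ef(x^k)-f^\star\ge c_0\,\kappa mN\qquad\text{for all }k\le\tfrac14e^{m/128}.
$$

**Proof** We use Example 2 with

$$
r=\lceil3mN/4\rceil,\qquad\ell=\lfloor r/(64\Gamma^2)\rfloor.
$$

Since $m\le2r/3$, we can choose $W=[w_1,\dots,w_r]$ so that its rows span a Kashin subspace. After a small perturbation and a generic choice of $w_0$, the independence condition of Example 2 holds, and Kashin's inequality holds with constant $2\Gamma$.

Let $F$ be a set of at most $\ell$ relays, and let $v=W^T\mu$. Then

$$
\|v_F\|_1\le\sqrt\ell\,\|v\|_2\le\tfrac14\|v\|_1.
$$

Freeze the relays in $F$ at arbitrary values in $[-1,1]$. The set of vectors $Wz$ that remain attainable has support function at least

$$
\|v_{F^c}\|_1-\|v_F\|_1\ge\tfrac12\|v\|_1.
$$

It therefore contains $\frac12W[-1,1]^r$, which is a neighborhood of the origin. Choose $\epsilon$ so small that this neighborhood contains $\epsilon\tau w_0$ for all $\tau\in[0,\ell]$.

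After any $s\le\ell$ components are frozen, all the free loads can now be set to $1$. Hence $f^\star=0$ and $\omega_s\le s/2$ for $s\le\ell$. For $s>\ell$ we have $\omega_s\le\ell/2\le s/2$. Thus (9) holds with $\kappa=1/2$.

For $m\ge4$ we have $r/N\le7m/8$, so (8) gives $\beta(r)\le e^{-m/128}$. Estimate (4) uses only that each block moves within its slice, so it holds for both versions. It gives $\mathbb Ef(x^k)\ge\ell/4$ for $k\le\frac14e^{m/128}$. For $m$ larger than an absolute constant, $\ell\ge r/(128\Gamma^2)$, and the claim follows. □
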